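\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lg}{\hat L_\gamma}
\newcommand{\DD}{\mathbb{D}_{\mathrm{Dir}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Dir}{Dir}

\title{On Optimal Margin Bounds for Voting Classifiers\\ with Any Number of Voters and Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case gap between the risk and the empirical margin loss of a weighted majority vote. The answer is an explicit function of the numbers of voters and classes, the margin, the risk and the sample size, and no relation between these parameters is assumed. Our upper bound strengthens the Dirichlet margin bound of \citet{bzg}: the de-randomisation penalty is no longer added to the risk, and the complexity is capped at the minimax value for every weighting. It also improves on the bound of \citet{ls}, by an unbounded factor in several regimes. In particular, the complexity of a vote of $d$ classifiers never exceeds $O(d\log d)$, even at margin zero.
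\end{abstract}

\section{Introduction}

The margins theory of \citet{sfbl} explains the generalisation of a weighted vote by the confidence of its training predictions. Bounds in this tradition charge $\log d$ for each of roughly $\gamma^{-2}$ sampled voters, where $d$ is the size of the ensemble and $\gamma$ is the margin. For two classes, \citet{ls} brought this approach to a form that is tight for very large ensembles.

Many ensembles are small compared with $\gamma^{-2}$. For these, \citet{bzg} obtained much better certificates by replacing sampled voters with a Dirichlet perturbation of the weights. Their bound has an additive de-randomisation penalty, its complexity is infinite as soon as one weight vanishes, and it is vacuous as $\gamma\to0$ with the perturbation fixed. To our knowledge, the best possible rate was not known for small ensembles, for small margins, or as a function of the number of classes.

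\textbf{Our contribution.} We prove a margin bound that covers all these cases, and a lower bound that matches it. Two ingredients are central. The first is a geometric argument which uses the discreteness of votes to bound their complexity without any margin. The second is a construction which shows that, to polynomial precision, discrete votes can imitate real-valued features at a constant cost in the number of voters. Our results concern rates: the constants are universal but have not been optimised.

\textbf{Outline.} The setting and a summary follow. Section~\ref{sec:background} reviews earlier bounds. Section~\ref{sec:main} states and proves the main results, leaving two combinatorial components to the appendices. Section~\ref{sec:comparison} compares rates and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and setting}

Fix voters $h_1,\dots,h_d:\mathcal X\to[c]$, with $d,c\ge2$. The vote with weights $\theta$ in the simplex $\Delta^d$ predicts a class of largest total weight. Its margin on $z=(x,y)$ is
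\[
M(\theta,z)=\frac12\sum_{i:h_i(x)=y}\theta_i-\frac12\max_{k\ne y}\sum_{i:h_i(x)=k}\theta_i .
\]
For a data distribution $\cD$ and a sample $S\sim\cD^m$, let $L_0(\theta)=\Pr_{z\sim\cD}\{M(\theta,z)\le0\}$, so that ties count as errors. Let $\Lg(\theta)$ be the fraction of $S$ with $M(\theta,z)\le\gamma$. We write $\DD(\alpha,\beta)$ for the KL divergence from $\Dir(\alpha)$ to $\Dir(\beta)$, with value $\infty$ if $\alpha$ has a zero entry. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $A\ge1$ is a universal constant whose value may change between statements.

We measure complexity with the function
\[
B(K,d)=K\log(1+d/K)+d\log(1+K/d).
\]
It is increasing and concave in $K$, so $B(tK,d)\le tB(K,d)$ for $t\ge1$. For integer $K$ it is the entropy upper bound on $\log\binom{K+d}{d}$.

\subsection{Overview of results}

For a risk level $\eps\in(0,1]$ define
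\begin{equation}\label{eq:C}
K_*(\eps)=\min\left\{\frac{\log(e/\eps)}{\gamma^2},\ \frac{d}{\gamma^2},\ d^2,\ \frac{cd}{\eps}\right\},
\qquad \cC(\eps)=B\big(K_*(\eps),d\big),
\end{equation}
where the first two entries are infinite if $\gamma=0$. We show that the largest gap $L_0-\Lg$ that occurs with constant probability among votes of risk $\eps$, in the worst case over voters and distributions, has order
\[
\min\left\{\eps,\ \sqrt{\eps\,\cC(\eps)/m}\right\}.
\]
The upper bound holds for all parameters. The lower bound asks only that $\gamma$, $\eps$ and $1/d$ be below a universal constant. Writing $T=\gamma^{-2}\log(e/\eps)$, we have
\begin{equation}\label{eq:regimes}
\cC(\eps)\asymp
\begin{cases}
T\log(ed/T)&\text{if }T\le d,\\[2pt]
d\log\big(e\min\{T/d,\ \gamma^{-2},\ d,\ c/\eps\}\big)&\text{if }T\ge d.
\end{cases}
\end{equation}
For an individual $\theta$, the upper bound can use a Dirichlet divergence in place of $\cC$ whenever that is smaller.

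\section{Background}\label{sec:background}

\subsection{PAC-Bayes bounds}

We use one PAC-Bayes inequality, a square-root form obtained by the standard tail-integration argument \citep{mcallester}.

\begin{lemma}\label{lem:pb}
Fix a prior $P$ on a parameter space and a $\{0,1\}$-valued loss, with risk $L(h)$ and empirical risk $\hat L(h)$. With probability at least $1-\delta$, for all posteriors $Q$,
\[
\Big(\sqrt{\E_QL}-\sqrt{\E_Q\hat L}\Big)^2\le\frac{2\big(\KL(Q,P)+\log(3/\delta)\big)}{m}.
\]
\end{lemma}

\begin{proof}
Let $F(p,q)=(\sqrt p-\sqrt q)^2$. The Bernoulli divergence satisfies $\kl(q,p)\ge F(p,q)$, so Chernoff's bound gives $\Pr\{F(L,\hat L)>s\}\le2e^{-ms}$ for each $h$. Hence $\E e^{mF/2}\le1+\int_0^\infty 2e^{-u}\,du=3$. Integrate over $P$, then apply Markov's inequality, the Donsker--Varadhan inequality and the joint convexity of $F$.
\end{proof}

\subsection{Margin bounds}

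Improving on \citet{sfbl} and \citet{gz}, \citet{ls} proved for $c=2$ that, with $r=\log d/(\gamma^2m)$ below a constant,
\begin{equation}\label{eq:ls}
L_0-\Lg\lesssim\sqrt{\Lg\Big(r\log\frac e{\Lg}+\frac{\log(e/\delta)}m\Big)}+r\log\frac er+\frac{\log(e/\delta)}m .
\end{equation}
This corresponds to complexity $T\log d$. It matches the lower bounds of \citet{g19,g20}. Those constructions prescribe $\log d$ up to a constant factor and use ensembles whose size is a large power of $1/\gamma$, so they do not settle the rate at a given $d$.

At the other extreme, a binary vote is a halfspace, and VC theory gives complexity $d\log(e/\eps)$ without a margin \citep{lls}. \citet{kl26} showed that this is optimal for halfspaces with real-valued features. Bounds that trade margin against an approximate dimension go back to \citet{kpl}. For infinite sets of voters, see \citet{hl25} and \citet{h26}.

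\textbf{Our contributions.} The complexity $\cC$ is at most a constant times $T\log d$ and, for two classes, at most a constant times $d\log(e/\eps)$. It can be much smaller than both. In \eqref{eq:C}, the entry $d/\gamma^2$ comes from a plain net and $cd/\eps$ from Sauer's lemma, and neither is new as an upper bound. The other two entries need more work, as does the proof that the minimum of the four is the true answer.

\subsection{Dirichlet majority votes}

Building on the stochastic votes of \citet{z21}, \citet[Theorem 2]{bzg} showed the following. For fixed $\gamma>0$ and $\beta\in(0,\infty)^d$, with probability at least $1-\delta$, for all $\theta$ and $K>0$,
\begin{equation}\label{eq:bzg}
L_0(\theta)\le\kl^{-1}\left(\Lg(\theta)+e^{-(K+1)\gamma^2},\ \frac{\DD(K\theta,\beta)+\log(2\sqrt m/\delta)}m\right)+e^{-(K+1)\gamma^2},
\end{equation}
where $\kl^{-1}(q,s)=\sup\{p:\kl(q,p)\le s\}$. Other routes from stochastic to deterministic votes, aimed at numerical certificates, have since been given by \citet{lg} and \citet{bastian}.

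\textbf{Our contributions.} In \eqref{eq:bzg}, $K$ must be large enough to push the penalty below the desired \emph{gap}. We only need to push it below the \emph{risk}. \citet{ls} achieved this for sampled voters and two classes, using the contraction inequality. We use a sequence of increasingly accurate posteriors, in the spirit of PAC-Bayesian chaining \citep{ab}. This treats Dirichlet posteriors and any number of classes.

\section{Main results}\label{sec:main}

Given a prior parameter $\beta\in(0,\infty)^d$, put
\[
\Gamma(\theta,\eps)=\min\left\{\cC(\eps),\ \inf_{K>0}\Big(1+\frac{\log(e/\eps)}{(K+1)\gamma^2}\Big)\big(1+\DD(K\theta,\beta)\big)\right\},
\]
where the second entry is infinite if $\gamma=0$.

\begin{theorem}\label{thm:upper}
For any voters, $\cD$, $m\ge1$, $\gamma\in[0,\frac12)$, $\beta$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\theta\in\Delta^d$ with $L_0(\theta)>0$ satisfies
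\[
L_0(\theta)-\Lg(\theta)\le A\sqrt{L_0(\theta)\,\frac{\Gamma\big(\theta,L_0(\theta)\big)+\log(e/\delta)}m}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal $a_0\in(0,1)$ with the following property. For all $d\ge1/a_0$, $c\ge2$, $\gamma\in[0,a_0]$, $\eps\in(0,a_0]$ and $m\ge1$, there are $d$ voters with values in $[c]$ and a distribution $\cD$ such that, with probability at least $\frac12$, some $\theta\in\Delta^d$ has
\[
L_0(\theta)=\eps\qquad\text{and}\qquad\Lg(\theta)\le\Big(\eps-a_0\sqrt{\eps\,\cC(\eps)/m}\Big)_+ .
\]
\end{theorem}

\subsection{Empirical forms of the bound}

The function $\cC$ is continuous and non-increasing, and extends continuously to $\eps=0$. Let $\eps_m$ be the solution of $\cC(\eps)=m\eps$ in $(0,1]$, or $1$ if there is none.

\begin{corollary}\label{cor}
Each of the following holds with probability at least $1-\delta$.

(a) For fixed $\gamma$ and $\beta$, simultaneously for all $\theta$ and all $K>0$ with $(K+1)\gamma^2\ge\log2$,
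\[
L_0(\theta)\le\max\left\{e^{-(K+1)\gamma^2},\ \Lg(\theta)+A\Big(\sqrt{\Lg(\theta)R}+R\Big)\right\},\qquad R=\frac{\DD(K\theta,\beta)+\log(e/\delta)}m .
\]

(b) Simultaneously for all $\theta$ and all $\gamma\in[0,\frac12)$,
\[
L_0(\theta)\le\Lg(\theta)+A\left(\sqrt{\Lg(\theta)\,\frac{\cC(\Lg(\theta))+\log(e/\delta)}m}+\eps_m+\frac{\log(e/\delta)}m\right).
\]
\end{corollary}

Part (a) covers every $K$ for which \eqref{eq:bzg} is non-vacuous. Compared with the usual square-root relaxation of \eqref{eq:bzg}, the penalty has moved into a maximum and the $\log m$ has gone. Part (b) implies \eqref{eq:ls}, for any number of classes. Its term $\eps_m$ is necessary: since $\cC(a_0^2\eps_m)\ge m\eps_m$, Theorem~\ref{thm:lower} gives a vote with $\Lg=0$ and $L_0=a_0^2\eps_m$.

\begin{proof}
Fix $\eps$ and let $R_\eps=(\Gamma(\theta,\eps)+\log(e/\delta))/m$. If $L_0\ge\eps$, Theorem~\ref{thm:upper} and the monotonicity of $\Gamma$ give $L_0^{1/2}\le\Lg^{1/2}+AR_\eps^{1/2}$. So, for all $\eps\in(0,1]$ at once,
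\[
L_0\le\max\big\{\eps,\ \Lg+2A(\Lg R_\eps)^{1/2}+A^2R_\eps\big\}.
\]
For (a), take $\eps=e^{-(K+1)\gamma^2}$, so that $\Gamma\le4(1+\DD)$. For (b) at a fixed $\gamma$ we may assume $\eps_m<1$. Take $\eps=\max\{\Lg,\eps_m\}$, so that $\cC(\eps)\le\min\{\cC(\Lg),m\eps_m\}$.

To make (b) uniform in $\gamma$, round $\gamma\ge1/d$ down to a power of two and $\gamma<1/d$ down to $0$. This does not increase $\Lg$, and it increases $\cC$ and $\eps_m$ by a factor of at most $4$. There are at most $2+\log_2d$ rounded values. The cost of a union bound over them is absorbed because $\cC\ge\log(1+d)$.
\end{proof}

\subsection{Proof of the upper bound}

Call a distribution $Q$ on $\Delta^d$ a \emph{$\kappa$-proxy} for $\theta$ if, for every example $z$ and integer $t\ge1$, the mean $\bar\xi$ of $t$ independent draws from $Q$ satisfies
\[
\Pr\{|M(\bar\xi,z)-M(\theta,z)|>r\}\le2e^{-t\kappa r^2}\qquad\text{for all }r>0 .
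\]
Theorem~\ref{thm:upper} rests on the next three statements.

\begin{theorem}\label{thm:derand}
Fix $\gamma>0$ and a prior $P$ on $\Delta^d$. With probability at least $1-\delta$, for all $\theta$ with $L:=L_0(\theta)>0$, all $\kappa>0$ and all $\kappa$-proxies $Q$ for $\theta$,
\[
L-\Lg(\theta)\lesssim\sqrt{\frac Lm\left[\Big(1+\frac{\log(e/L)}{\kappa\gamma^2}\Big)\big(1+\KL(Q,P)\big)+\log\frac e\delta\right]}.
\]
\end{theorem}

\begin{theorem}\label{thm:free}
With probability at least $1-\delta$, for all $\theta$ with $L:=L_0(\theta)>0$,
\[
L-\hat L_0(\theta)\lesssim\sqrt{\frac Lm\left[d\log\big(e\min\{d,c/L\}\big)+\log\frac e\delta\right]}.
\]
\end{theorem}

\begin{lemma}\label{lem:proxy}
The law of $N/n$, where $N\sim\mathrm{Multinomial}(n,\theta)$, is an $\frac n2$-proxy for $\theta$. If $\theta$ has positive entries, then $\Dir(K\theta)$ is a $\frac{K+1}4$-proxy for $\theta$.
\end{lemma}

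Theorem~\ref{thm:free} is proved in Appendix~\ref{app:free}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We intersect four events, each of probability at least $1-\delta/4$. The first three are needed only when $\gamma>0$. Write $L=L_0(\theta)$, and let $\mathcal G_n=\{\xi\in\Delta^d:n\xi\in\mathbb Z^d\}$. Both $|\mathcal G_n|$ and $n+1$ are at most $\binom{n+d}d\le e^{B(n,d)}$.

(i) Theorem~\ref{thm:derand} with $P=\Dir(\beta)$ and $Q=\Dir(K\theta)$ gives the second entry of $\Gamma$.

(ii) Apply Theorem~\ref{thm:derand} with $P=\sum_{n\ge1}\frac1{n(n+1)}\mathrm{Uniform}(\mathcal G_n)$, and let $Q$ be the multinomial proxy with $n=\lceil\gamma^{-2}\log(e/L)\rceil$. Then $\KL(Q,P)\le3B(n,d)$, which gives complexity $B(\gamma^{-2}\log(e/L),d)$.

(iii) Let $n=\lceil d/\gamma\rceil\le d/\gamma^2$. Every $\theta$ has a rounding $\xi\in\mathcal G_n$ with $\|\xi-\theta\|_1\le d/n\le\gamma$. Margins then differ by at most $\gamma/2$, so
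\[
\one\{M(\theta,z)\le0\}\le\one\{M(\xi,z)\le\gamma/2\}\le\one\{M(\theta,z)\le\gamma\}.
\]
Apply Lemma~\ref{lem:pb} to the middle loss, with the uniform prior on $\mathcal G_n$ and a point mass at $\xi$. Since $p-q\le2\sqrt p(\sqrt p-\sqrt q)$, this gives complexity $B(d/\gamma^2,d)$.

(iv) Since $\hat L_0\le\Lg$, Theorem~\ref{thm:free} gives complexity $B(\min\{d^2,cd/L\},d)$.

As $B$ is increasing in its first argument, the best of (ii)--(iv) is $\cC(L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
We use the following inequality of \citet[Theorem 3.5]{pinelis}. A Hilbert-space martingale started at $0$, whose increments $D_j$ satisfy $\sum_j\|D_j\|_\infty^2\le b^2$, ever reaches norm $r$ with probability at most $2e^{-r^2/(2b^2)}$.

Fix $z$ and let $\pi(\xi)\in\Delta^c$ be the vector of class weights, which is linear in $\xi$. Then $|M(\xi,z)-M(\theta,z)|\le\|\pi(\xi)-\pi(\theta)\|_2/\sqrt2$. Suppose that, for $\xi\sim Q$, the vector $\pi(\xi)-\pi(\theta)$ is the limit of a martingale as above. Interleaving $t$ independent copies, each divided by $t$, replaces $b^2$ by $b^2/t$. So $Q$ is a $b^{-2}$-proxy.

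In the multinomial case there are $n$ increments of norm at most $\sqrt2/n$, so $b^2=2/n$. In the Dirichlet case consider the P\'olya urn
\[
X_0=\theta,\qquad X_{j+1}=X_j+\frac{e_{I_j}-X_j}{K+j+1},\qquad I_j\sim X_j .
\]
It is a martingale whose almost sure limit has law $\Dir(K\theta)$ \citep{bm}. Its image under $\pi$ admits $b^2=\sum_{j\ge0}2(K+j+1)^{-2}\le4/(K+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:derand}]
We build a sequence of losses that change only when successive estimates of the margin clearly disagree. Fix an integer $t\ge1$. Given $\xi^1,\xi^2,\ldots\in\Delta^d$, let $M_j(z)$ be the margin of the mean of the first $t8^j$ terms. Put $\tau_j=\gamma2^{-j-1}$ and $g_0=\one\{M_0\le\gamma/2\}$, and for $j\ge1$ let
\[
g_j=\begin{cases}1&\text{if }M_j\le\tau_j,\\0&\text{if }M_j>\gamma-\tau_j,\\g_{j-1}&\text{otherwise.}\end{cases}
\]
These losses do not depend on $\theta$. For every $j\ge0$, $g_j=0$ implies $M_j>\tau_j$, and $g_j=1$ implies $M_j\le\gamma-\tau_j$. Therefore
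\begin{equation}\label{eq:change}
g_j\ne g_{j-1}\quad\Longrightarrow\quad|M_j-M_{j-1}|>\tau_{j-1}-\tau_j=\tau_j .
\end{equation}

Apply Lemma~\ref{lem:pb} to $g_0$ and to each of $\one\{g_j>g_{j-1}\}$ and $\one\{g_j<g_{j-1}\}$. At level $j$ use the prior $P^{\otimes t8^j}$ and failure probability $\delta2^{-t-j-2}$. With probability at least $1-\delta$, all these bounds hold for all $t$ and $j$. For the posterior $Q^{\otimes t8^j}$, the right-hand side of Lemma~\ref{lem:pb} is $\lesssim8^jR$, where
\[
R=\frac{t(1+\KL(Q,P))+\log(e/\delta)}m .
\]

Now fix $\theta$, $\kappa$ and $Q$, choose $t=\lceil128\log(e/L)/(\kappa\gamma^2)\rceil$, and draw the $\xi^i$ independently from $Q$. By \eqref{eq:change}, a change at step $j$ requires $M_j$ or $M_{j-1}$ to be more than $\tau_j/2$ away from $M(\theta,z)$. So for every $z$,
\begin{equation}\label{eq:rare}
\Pr\{g_j\ne g_{j-1}\}\le4\exp(-t\kappa\gamma^22^{j-7})\le4(L/e)^{2^j}\le4Le^{-2^j}.
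\end{equation}
Hence $G(z)=\lim_j\E g_j(z)$ exists, and $\E g_0(z)\le G(z)+L$. Also $\Pr\{|M_j-M(\theta,z)|>\tau_j\}\to0$, which gives
\[
\one\{M(\theta,z)\le0\}\le G(z)\le\one\{M(\theta,z)\le\gamma\}.
\]

Let $p$ and $\hat p$ be the means of $G$ under $\cD$ and on $S$. Then $p\ge L$ and $\hat p\le\Lg(\theta)$. The true mean of $g_0$ is at most $2p$, so it exceeds its empirical mean by $\lesssim\sqrt{pR}$. For each of the two losses at level $j\ge1$, \eqref{eq:rare} bounds both the true and the empirical mean. Their difference is therefore $\lesssim(Le^{-2^j}8^jR)^{1/2}$ in absolute value. Summing over $j$ gives
\[
\Lg(\theta)\ge\hat p\ge p-A\sqrt{pR}.
\]
If $L\le A^2R$, then $L-\Lg\le L\le A\sqrt{LR}$. Otherwise $p\mapsto p-A\sqrt{pR}$ is increasing on $[L,\infty)$, and the same conclusion follows.
\end{proof}

\subsection{Proof of the lower bound}

A \emph{$(k,n)$-selector with margin $\eta>0$} consists of voters and $kn$ examples, arranged in $k$ blocks of $n$, with the following property. For every choice of at most one example per block, some weighting has negative margin on the chosen examples and margin at least $\eta$ on all the others. Such block structures are the usual source of logarithmic lower bounds \citep{zh,kl26}. The difficulty here is to realise them with few discrete voters and a large margin. Appendix~\ref{app:selectors} gives three constructions.

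\begin{lemma}\label{lem:selectors}
Let $q,r,b\ge1$ be integers, let $p\ge16$ be a power of two, and put $U=4p^3$. The following exist.
\begin{enumerate}
\item[(I)] A $(qr,\lceil e^{b/8}\rceil)$-selector with two classes, $100qb2^r+1$ voters and margin $1/(30\sqrt q)$.
\item[(II)] A $(qU^{20}/2,\lceil p^{b/4}\rceil)$-selector with two classes, $300bqU^{20}$ voters and margin $1/(32\sqrt q\,U^{21})$.
\item[(III)] For each $n$, a $(\lfloor qU^{20}\log_2(p)/(2n)\rfloor,n)$-selector with $9p+1$ classes, $300qU^{20}$ voters and margin $1/(32\sqrt q\,U^{21})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n_0=\lceil e^{27}\rceil$. In Steps 1 and 2 we find a $(k,n)$-selector with at most $d$ voters, at most $c$ classes and margin greater than $\gamma$, such that
\begin{equation}\label{eq:goal}
n_0\le n\le\frac1{4\eps}\qquad\text{and}\qquad k\log n\gtrsim\cC(\eps).
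\end{equation}
Any spare voters receive weight zero. Put $\ell=\min\{\log(e/\eps),d\}$ and $u=K_*(\eps)/d$, so that
\[
u=\min\{\ell/(d\gamma^2),\ d,\ c/\eps\}.
\]
We first fix a large universal constant $u_0$, and then take $a_0$ small enough.

\emph{Step 1: $u\le u_0$.} Let $K=\min\{\ell/\gamma^2,d\}$. Then $K_*\le u_0K$, so $\cC(\eps)\lesssim K\log(2d/K)$. Let $x=\min\{\ell,K/1000\}$, which is at least $216$ for small $a_0$. Use (I) with
\[
b=\lfloor x\rfloor,\qquad q=\lfloor K/(1000x)\rfloor,\qquad r=\lfloor\log_2(2d/K)\rfloor .
\]
We have $K/4000\le qb\le K/1000$, so there are at most $d/5+1\le d$ voters. Also $q\gamma^2\le\max\{\gamma^2,1/1000\}<1/900$, so the margin exceeds $\gamma$. Finally, $n_0\le n\le2(e/\eps)^{1/8}$ and $k\log n\ge qrb/8\gtrsim K\log(2d/K)$. This gives \eqref{eq:goal}.

\emph{Step 2: $u>u_0$.} Here $\cC(\eps)\asymp d\log u$. Let $p$ be the largest power of two with $U^{100}\le u$. For large $u_0$ we have $p\ge n_0^4$ and $\log p\gtrsim\log u$. Put $D=d/(300U^{20})$, which is at least $1$ because $d\ge u$.

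Suppose first that $1/\eps\ge\sqrt u$. Then $\ell\ge\log p$, so $x=\min\{\ell/\log p,D\}\ge1$. Use (II) with $b=\lfloor x\rfloor$ and $q=\lfloor D/x\rfloor$. Since $D/4\le bq\le D$, there are at most $d$ voters, and $k\log n\ge d\log(p)/9600$. Next, $q\le\max\{1,D\log(p)/\ell\}\le d/\ell$. Thus $q\gamma^2\le1/u\le U^{-100}$, and the margin exceeds $\gamma$. Finally, $n_0\le n\le2(e/\eps)^{1/4}$.

Suppose instead that $1/\eps<\sqrt u$. Then $c\ge u\eps>\sqrt u\ge9p+1$ and $\ell\le\log(e\sqrt u)\le\sqrt u$. Use (III) with $q=\lfloor D\rfloor$ and $n=n_0$. There are at most $d$ voters. We have $q\gamma^2\le d\gamma^2\le\ell/u\le U^{-50}$, so the margin exceeds $\gamma$. The number of blocks is $\gtrsim d\log p$. So \eqref{eq:goal} holds in both cases.

\emph{Step 3: sampling.} Let $k'=\lceil k/4\rceil$ and give each example of the selector mass $\eps/k'$. The total is at most $4n\eps\le1$. Put the remaining mass on a new example on which every voter is correct. Let $\lambda=m\eps/k'$, $v=\frac19\log n\ge3$ and $t=(\lambda-\sqrt{\lambda v})_+$.

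The number $N$ of occurrences of a given selector example is binomial with mean $\lambda$ and success probability at most $\frac12$. For such a variable, the reverse Chernoff bound of \citet{ky} states that $\Pr\{N\le(1-\eta)\lambda\}\ge e^{-9\eta^2\lambda}$ whenever $0<\eta\le\frac12$ and $\eta^2\lambda\ge3$. If $\lambda\ge4v$, taking $\eta=\sqrt{v/\lambda}$ gives $\Pr\{N\le t\}\ge1/n$. If $\lambda<4v$, then $\Pr\{N=0\}\ge e^{-2\lambda}\ge1/n$ gives the same.

Multinomial counts are negatively associated \citep{jp}. So the probability that every example in a given block occurs more than $t$ times is at most $(1-1/n)^n\le1/e$. By Markov's inequality, with probability at least $1-\frac4{3e}>\frac12$, at least $k'$ blocks contain an example that occurs at most $t$ times. Choose one such example from each of exactly $k'$ blocks. The corresponding weighting has $L_0=\eps$ and
\[
\Lg\le\frac{k't}m\le\Big(\eps-\tfrac16\sqrt{\eps k\log(n)/m}\Big)_+ .
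\]
The theorem follows from \eqref{eq:goal}.
\end{proof}

\section{Comparison with existing bounds}\label{sec:comparison}

The table gives the order of the complexity at risk $\eps$ for two classes, as $d\to\infty$. By Theorem~\ref{thm:lower}, the last column cannot be improved.

\begin{center}
\begin{tabular}{llccc}
\toprule
Margin $\gamma$&Risk $\eps$&\citet{ls}&VC bound&$\cC(\eps)$\\
\midrule
$\sqrt{\log(d)/d}$&$1/d$&$d\log d$&$d\log d$&$d$\\
$1/\sqrt d$&$1/d$&$d\log^2d$&$d\log d$&$d\log\log d$\\
constant&$e^{-d}$&$d\log d$&$d^2$&$d$\\
$0$&$e^{-d}$&not applicable&$d^2$&$d\log d$\\
\bottomrule
\end{tabular}
\end{center}

The Dirichlet bound \eqref{eq:bzg} has no column because its worst case over $\theta$ is vacuous. It is also improved at interior weightings. When $\Lg=0$ and $m\to\infty$ with everything else fixed, \eqref{eq:bzg} is at least of order $\log(m)/m$ for every choice of $K$ and $\beta$. Corollary~\ref{cor}(b) gives
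\[
L_0(\theta)\lesssim\frac{d\log d+\log(e/\delta)}m
\]
for every vote that classifies the sample correctly, however small its margin and however many classes there are. For halfspaces with real-valued features the corresponding rate is $d\log(m/d)/m$ \citep{kl26}.

By \eqref{eq:regimes}, the number of classes can matter only when $T>d$. At margin zero and constant risk, the complexity has order $d\log\min\{c,d\}$.

\section{Discussion and conclusion}\label{sec:conclusion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} identify how much the empirical margin loss can reveal about a finite vote in the worst case. Once $d\gamma^2$ falls below $\log(e/\eps)$, the margin enters the complexity only through a logarithm. Once $\gamma$ falls below $1/\sqrt d$ by a fixed power of $d$, it no longer affects the order of the complexity at all.

There are two limitations. Our constants are large, so \eqref{eq:bzg} should still give better numerical certificates on typical benchmarks. Also, the lower bound is a worst case over weightings at constant confidence, and it does not show that the Dirichlet term is optimal for each individual $\theta$. Sharp constants and a complexity that is optimal for each weighting remain open.

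\begin{thebibliography}{99}\small
\bibitem[Audibert and Bousquet(2007)]{ab} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 8, 2007.
\bibitem[Bastian et~al.(2026)]{bastian} J. Bastian, B. Leblanc, P. Germain, A. Habrard, G. Metzler, E. Morvant and P. Viallard. On the disintegration of the stochastic majority vote: from PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803, 2026.
\bibitem[Biggs et~al.(2022)]{bzg} F. Biggs, V. Zantedeschi and B. Guedj. On margins and generalisation for voting classifiers. \emph{NeurIPS}, 2022. arXiv:2206.04607.
\bibitem[Blackwell and MacQueen(1973)]{bm} D. Blackwell and J. MacQueen. Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Bousquet(2002)]{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334, 2002.
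\bibitem[Clarkson and Shor(1989)]{cs} K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem[Daniely and Shalev-Shwartz(2014)]{dss} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
\bibitem[Dudley(1978)]{dudley} R. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.
\bibitem[Gao and Zhou(2013)]{gz} W. Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. \emph{Artif. Intell.}, 203, 2013.
\bibitem[Gr{\o}nlund et~al.(2019)]{g19} A. Gr{\o}nlund, L. Kamma, K. G. Larsen, A. Mathiasen and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. \emph{NeurIPS}, 2019.
\bibitem[Gr{\o}nlund et~al.(2020)]{g20} A. Gr{\o}nlund, L. Kamma and K. G. Larsen. Margins are insufficient for explaining gradient boosting. \emph{NeurIPS}, 2020.
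\bibitem[H{\o}gsgaard(2026)]{h26} M. M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\bibitem[H{\o}gsgaard and Larsen(2025)]{hl25} M. M. H{\o}gsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. \emph{COLT}, 2025.
\bibitem[Joag-Dev and Proschan(1983)]{jp} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 11, 1983.
\bibitem[Kashin(1977)]{kashin} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.
\bibitem[Klein and Young(2015)]{ky} P. Klein and N. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 44, 2015.
\bibitem[Koltchinskii et~al.(2003)]{kpl} V. Koltchinskii, D. Panchenko and F. Lozano. Bounding the generalization error of convex combinations of classifiers: balancing the dimensionality and the margins. \emph{Ann. Appl. Probab.}, 13, 2003.
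\bibitem[Kontorovich and Larsen(2026)]{kl26} A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
\bibitem[Larsen and Schalburg(2025)]{ls} K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
\bibitem[Leblanc and Germain(2025)]{lg} B. Leblanc and P. Germain. A framework for bounding deterministic risk with PAC-Bayes: applications to majority votes. arXiv:2510.25569, 2025.
\bibitem[Li et~al.(2001)]{lls} Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. Syst. Sci.}, 62, 2001.
\bibitem[Lindstr\"om(1965)]{lind} B. Lindstr\"om. On a combinatorial problem in number theory. \emph{Canad. Math. Bull.}, 8, 1965.
\bibitem[McAllester(2003)]{mcallester} D. McAllester. PAC-Bayesian stochastic model selection. \emph{Mach. Learn.}, 51, 2003.
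\bibitem[Pinelis(1994)]{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Schapire et~al.(1998)]{sfbl} R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 26, 1998.
\bibitem[Varadarajan(2010)]{var} K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. \emph{STOC}, 2010.
\bibitem[Zantedeschi et~al.(2021)]{z21} V. Zantedeschi, P. Viallard, E. Morvant, R. Emonet, A. Habrard, P. Germain and B. Guedj. Learning stochastic majority votes by minimizing a PAC-Bayes generalization bound. \emph{NeurIPS}, 2021.
\bibitem[Zhivotovskiy and Hanneke(2018)]{zh} N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. \emph{Theoret. Comput. Sci.}, 742, 2018.
\bibitem[Ziegler(2000)]{ziegler} G. M. Ziegler. Lectures on 0/1-polytopes. In \emph{Polytopes: Combinatorics and Computation}, Birkh\"auser, 2000.
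\end{thebibliography}

\appendix

\section{Proof of the margin-free bound}\label{app:free}

Let $E_\theta=\{z:M(\theta,z)\le0\}$. The key fact is that the number of error patterns with few errors is bounded independently of the number of examples. We prove it by combining B\'ar\'any's volume argument for the facets of $0/1$-polytopes \citep[see][]{ziegler} with the sampling method of \citet{cs}. The use of such shallow counts to improve on VC bounds comes from computational geometry \citep[e.g.][]{var}.

\begin{lemma}\label{lem:count}
For any examples $z_1,\dots,z_n$ and integer $k\ge0$, the number of distinct sets $\{i:z_i\in E_\theta\}$ of size at most $k$ is at most
\[
\min\big\{(e(1+cn/d))^d,\ e\,(8d^2(k+1))^d\big\}.
\]
\end{lemma}

\begin{proof}
For an example $z$ and each wrong class that receives a vote, form the vector $a\in\{-1,0,1\}^d$ which is $1$ on the correct voters, $-1$ on the voters for that class, and $0$ elsewhere. There are at most $\min\{c,d\}$ such vectors, and $z\in E_\theta$ exactly when one of them has $a\cdot\theta\le0$. Let $\cA$ collect these vectors over $z_1,\dots,z_n$. The error pattern is determined by $\cA_\theta=\{a\in\cA:a\cdot\theta\le0\}$. Since $|\cA|\le cn$, Sauer's lemma for homogeneous halfspaces gives the first bound.

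For the second bound, add the standard basis vectors to $\cA$. It suffices to count the sets $\cA_\theta$ of size at most $l=(k+1)d$. Choose generic $t_a\in(0,1)$, so that no $d+1$ of the hyperplanes $\{w\in\R^d:a\cdot w=t_a\}$ have a common point. Say that $w$ \emph{violates} $a$ if $a\cdot w<t_a$. A large multiple of $\theta$ lies in an open cell of this arrangement and violates exactly $\cA_\theta$. Since $\cA$ spans $\R^d$, the closure of that cell has a vertex, and this vertex violates at most $l$ constraints. Each vertex touches $2^d$ cells. So we must bound the number $V$ of vertices that violate at most $l$ constraints.

We claim that for every $\cA'\subseteq\cA$ the polyhedron $\{w:a\cdot w\ge t_a\text{ for all }a\in\cA'\}$ has at most $2^dd!$ vertices. At each vertex, exactly $d$ constraints $a_1,\dots,a_d$ are tight, and they are linearly independent. A vector in the interior of the cone they generate defines a linear function that is minimised only at that vertex. So the simplices $\mathrm{conv}(0,a_1,\dots,a_d)$ of different vertices have disjoint interiors. They lie in $[-1,1]^d$, and each has volume at least $1/d!$ because its vertices are integral. This proves the claim.

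Now place each $a$ in $\cA'$ independently with probability $\frac1{l+1}$. A vertex counted by $V$ is a vertex of the resulting polyhedron if its $d$ tight constraints are kept and the constraints it violates are dropped. This has probability at least $e^{-1}(l+1)^{-d}$. Thus $V\le e\,2^dd!\,(l+1)^d$, and $2^dV\le e\,(8d^2(k+1))^d$.
\end{proof}

The next step is the extraction argument of \citet{dudley}.

\begin{lemma}\label{lem:pack}
Let $\nu$ be a probability measure and let $0<\eta\le p\le1$. Suppose that $N$ of the sets $E_\theta$ each have measure at most $p$, and that their pairwise symmetric differences have measure greater than $\eta$. Then $\log N\lesssim d\log(evp/\eta)$, where $v=\min\{d,c/p\}$.
\end{lemma}

\begin{proof}
Let $y=\log(2N)/d$. We may assume $y\ge1$. Draw $n=\lceil2dy/\eta\rceil\le3dy/\eta$ examples from $\nu$. The probability that some two of the sets have the same pattern is at most $\frac12N^2e^{-n\eta}\le\frac18$. By Markov's inequality applied twice, with probability at least $\frac12$, at least half of the sets contain at most $4np$ of the examples.

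So for some draw, $N/2$ is at most the bound of Lemma~\ref{lem:count} with $k=\lfloor4np\rfloor$. Here $k+1\le13dyp/\eta$. Taking $d$-th roots gives
\[
e^y\lesssim y\min\{d^3p/\eta,\ c/\eta\}\le y\,(vp/\eta)^3 .
\]
The lemma follows because $e^y/y\ge e^{y/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The \emph{type} of an example records which voters agree with one another and which are correct. There are at most $N_0=(d+1)^d$ types, and each $E_\theta$ is a union of types. In particular, there are only finitely many sets $E_\theta$.

For $i\ge0$ and $\eps=2^{-i}$, let $\mathcal E_i$ be the family of sets $E_\theta$ with $\cD(E_\theta)\in(\eps/2,\eps]$. If it is non-empty, put
\[
Z=\max_{E\in\mathcal E_i}|\cD(E)-\hat\cD(E)|,\qquad\Lambda=d\log(e\min\{d,c/\eps\}),
\]
where $\hat\cD$ is the empirical measure. Every set in $\mathcal E_i$ has empirical measure at most $p=\min\{1,\eps+Z\}$, and $p\ge\eps$. Symmetrisation, Dudley's entropy integral and Lemma~\ref{lem:pack} with $\nu=\hat\cD$ give
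\[
\E Z\lesssim\frac1{\sqrt m}\,\E\int_0^{\sqrt p}\sqrt{\Lambda+d\log(p/r^2)}\,dr\lesssim\E\sqrt{\frac{p\Lambda}m}\le\sqrt{\frac{(\eps+\E Z)\Lambda}m}.
\]
Hence $\E Z\lesssim\sqrt{\eps\Lambda/m}+\Lambda/m$. For indicators of sets of measure at most $\eps$, the inequality of \citet{bousquet} gives $Z\lesssim\E Z+\sqrt{\eps x/m}+x/m$ with probability at least $1-e^{-x}$.

It remains to combine the scales. The measure of $E_\theta$ lies between the mass of its heaviest type and $N_0$ times that mass. So the number $I$ of non-empty families $\mathcal E_i$ is at most $N_0(2+\log_2N_0)$, and $\log(2I)\lesssim d\log d$. Give each non-empty family the failure probability $\delta_i=\delta(2^{-i-2}+\frac1{2I})$. These sum to at most $\delta$, and
\[
\log(1/\delta_i)\lesssim\log(1/\delta)+\min\{\log(e/\eps),\ d\log d\}\lesssim\log(1/\delta)+\Lambda .
\]
With probability at least $1-\delta$ we therefore have $L-\hat L_0\lesssim\sqrt{LR}+R$ whenever $L=L_0(\theta)>0$, where $R=(d\log(e\min\{d,c/L\})+\log(e/\delta))/m$. Since also $L-\hat L_0\le L$, the term $R$ can be dropped.
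\end{proof}

\section{Construction of the selectors}\label{app:selectors}

We specify voters by their predictions on the examples of the selector. With two classes, a \emph{signed vote} is $+1$ if correct and $-1$ if not, so $2M$ is the weighted mean of the signed votes.

\subsection{Two representation lemmas}

The first lemma is a standard form of the theorem of \citet{kashin}.

\begin{lemma}\label{lem:kashin}
For each $q\ge1$ there are $\sigma_1,\dots,\sigma_{100q}\in\{\pm1\}^q$ with the following property. For every $w\in[-1,1]^q$ there is $v\in[-1,1]^{100q}$ with $\frac1{100q}\sum_\omega v_\omega\sigma_\omega=w/(3\sqrt q)$.
\end{lemma}

\begin{proof}
Draw the $\sigma_\omega$ independently and uniformly. For a unit vector $x$, comparing second and fourth moments gives $\E|\sigma_1\cdot x|\ge1/\sqrt3$. By symmetrisation and contraction,
\[
\E\sup_{\|x\|_2=1}\Big(\E|\sigma_1\cdot x|-\frac1{100q}\sum_\omega|\sigma_\omega\cdot x|\Big)\le2\sqrt{\frac q{100q}}=\frac15 .
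\]
So for some draw, $\frac1{100q}\sum_\omega|\sigma_\omega\cdot x|\ge\frac13$ for all unit $x$. The left-hand side is the support function of the convex set of representable vectors. That set therefore contains the Euclidean ball of radius $\frac13$.
\end{proof}

The second lemma splits each of $k$ real parameters into many exactly equal pieces, using only $O(k)$ voters. Its use of subsets ordered by inclusion is inspired by the coin-weighing matrices of \citet{lind}. A linear code removes the interference between parameters.

\begin{lemma}\label{lem:split}
Let $U=2^s$ with $s\ge10$, let $q\ge1$, and put $k=qU^{20}/2$ and $\rho=1/(2\sqrt q\,U^{20})$. There is a set $V$ of size $200k$ and, for each $j\in[k]$, a partition of $V$ into cells $V_j(\sigma,t)$, indexed by $\sigma\in\{\pm1\}$ and $t\in[U]$, with the following property. For every $w\in[-1,1]^k$, some probability measure $\mu_w$ on $V$ satisfies
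\[
\mu_w\big(V_j(\sigma,t)\big)=\frac{1+\sigma\rho w_j}{2U}\qquad\text{for all }j,\sigma,t.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{\pm1\}^{20s}$, with characters $\chi_F(x)=\prod_{i\in F}x_i$ for $F\subseteq[20s]$. By Chebyshev's inequality, at least half of all sets $F$ have $9s\le|F|\le11s$. Let $J$ be a family of exactly $U^{20}/2$ of them.

There is a binary linear code of length $8s$ and dimension $s$ whose non-zero words all have weight greater than $2s$. Indeed, a Hamming ball of radius $2s$ has relative volume at most $e^{-s}<2^{-s}$, so a basis can be chosen greedily. For each $F\in J$, place this code on $8s$ elements of $F$, and call the resulting family of subsets $C_F$. A non-empty $G\in C_F$ has $|G|\le8s$ and $|F\setminus G|<9s$, so
\begin{equation}\label{eq:avoid}
G\notin J\qquad\text{and}\qquad F\setminus G\notin J .
\end{equation}

The characters of a basis of $C_F$ divide $\Omega$ into $U$ atoms $\Omega_{F,t}$. The indicator of $\Omega_{F,t}\cap\{\chi_F=\sigma\}$ has the form
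\[
\frac{1+\sigma\chi_F}{2U}\sum_{G\in C_F}\pm\chi_G,
\]
where the sign at $G=\emptyset$ is $+$. By \eqref{eq:avoid} and orthogonality, its inner product with any function $1+\sum_{F'\in J}\alpha_{F'}\chi_{F'}$, under the uniform measure, equals $(1+\sigma\alpha_F)/(2U)$.

Now take $V=[100q]\times\Omega$ and identify $[k]$ with $[q]\times J$. With $\sigma_\omega$ from Lemma~\ref{lem:kashin}, define
\[
V_{(i,F)}(\sigma,t)=\{(\omega,x):x\in\Omega_{F,t},\ \sigma_\omega(i)\chi_F(x)=\sigma\}.
\]
Given $w$, apply Lemma~\ref{lem:kashin} to $(w_{(i,F)})_{i\in[q]}$ for each $F$, obtaining coefficients $v_{\omega F}$. Let $\mu_w$ have density
\[
1+\frac3{2U^{20}}\sum_{F\in J}v_{\omega F}\chi_F(x)
\]
with respect to the uniform measure on $V$. This function is at least $\frac14$ and has mean $1$. Integrating first over $x$ and then over $\omega$ gives
\[
\mu_w\big(V_{(i,F)}(\sigma,t)\big)=\frac1{2U}\Big(1+\sigma\,\frac3{2U^{20}}\cdot\frac{w_{(i,F)}}{3\sqrt q}\Big),
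\]
as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:selectors}}

\begin{proof}[Proof of (I)]
By Hoeffding's inequality and greedy selection, there are $n=\lceil e^{b/8}\rceil$ vectors $u_a\in\{\pm1\}^b$ with pairwise inner products at most $b/2$. Index the blocks by $(i,j)\in[q]\times[r]$. For each $(\omega,t,s)\in[100q]\times[b]\times\{\pm1\}^r$, take a voter whose signed vote on example $a$ of block $(i,j)$ is $\sigma_\omega(i)\,s_j\,u_a(t)$. Add one voter that is always correct.

If example $a^*$ is chosen in block $(i,j)$, put $W_{ijt}=-u_{a^*}(t)$. If none is chosen, put $W_{ijt}=0$. For each $(j,t)$, apply Lemma~\ref{lem:kashin} to $(W_{ijt})_{i\in[q]}$, obtaining coefficients $v_{\omega jt}$. Let $\mu$ be the law of a voter drawn as follows: $\omega$ and $t$ are uniform and, given these, the signs $s_j$ are independent with means $v_{\omega jt}$.

With $\rho=1/(3\sqrt q)$, the mean signed vote under $\mu$ on example $a$ of block $(i,j)$ is $\frac\rho b\sum_tW_{ijt}u_a(t)$. This equals $-\rho$ on chosen examples and is at least $-\rho/2$ on the others. Give the always correct voter the additional weight $3\rho/4$, and normalise. The margin is then negative on chosen examples. On the others it is at least $\rho/(8+6\rho)\ge\rho/10$.
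\end{proof}

The remaining two constructions use Lemma~\ref{lem:split} with $U=4p^3$, together with points on a parabola. For $a,a^*\in[p]$ put
\[
\phi(a)=\Big(1,\frac ap,\frac{a^2}{p^2}\Big),\qquad\psi(a^*)=\frac12\Big(\frac{(a^*)^2-1/4}{p^2},-\frac{2a^*}p,1\Big).
\]
The entries of $\phi(a)$ are multiples of $p^{-2}$ in $[0,1]$, those of $\psi(a^*)$ lie in $[-1,1]$, and
\begin{equation}\label{eq:parabola}
\psi(a^*)\cdot\phi(a)=\frac{(a-a^*)^2-1/4}{2p^2}.
\end{equation}

\begin{proof}[Proof of (II)]
Greedy selection gives a code in $[p]^b$ with Hamming distance at least $b/2$ and size at least $p^b/(2^bp^{b/2})\ge p^{b/4}$. Each block $j\in[k]$ has one example $(j,u)$ for each of $\lceil p^{b/4}\rceil$ codewords $u$. The voters form $3b$ copies of $V$, indexed by $(l,i)\in[b]\times[3]$.

To define the votes of copy $(l,i)$ on example $(j,u)$, choose signs $o_1,\dots,o_U$ with mean $\phi_i(u_l)$. This is possible because $U(1+\phi_i(u_l))/2$ is an integer. Give the voters in $V_j(\sigma,t)$ the signed vote $\sigma o_t$. Under $\mu_w$, the mean signed vote of this copy is $\rho w_j\phi_i(u_l)$.

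Weight copy $(l,i)$ by $\mu_w/(3b)$, where $w$ depends on the copy as follows. If $u^*$ is chosen in block $j$, take $w_j=\psi_i(u^*_l)$. If nothing is chosen there, take $w_j=\one\{i=1\}$. In a block with no chosen example, every margin equals $\rho/6$. In any other block, \eqref{eq:parabola} shows that the margin of $(j,u)$ is
\[
\frac\rho{6b}\sum_{l=1}^b\frac{(u_l-u_l^*)^2-1/4}{2p^2}.
\]
This is negative for $u=u^*$. Otherwise it is at least $\rho/(48p^2)\ge1/(32\sqrt q\,U^{21})$.
\end{proof}

\begin{proof}[Proof of (III)]
We encode $\log_2p$ bits in the choice of one point in convex position, an idea used for linear multi-class predictors by \citet{dss}. For $l=1,\dots,\log_2p$, let $F_l$ be the set of $a\in[p]$ for which the $l$-th binary digit of $a-1$ is one. The examples are the pairs $(j,l)$ with $j\in[k]$. The voters form three copies of $V$, indexed by $i\in[3]$.

On example $(j,l)$, distribute the cells of the $j$-th partition of copy $i$ among the classes as follows.
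\begin{itemize}
\item The true class receives $p^2$ cells of each sign.
\item For each $a\in F_l$, a separate rival class receives $p^2(1+\phi_i(a))$ cells with $\sigma=-1$ and $p^2(1-\phi_i(a))$ cells with $\sigma=+1$.
\item The remaining cells are shared among $8p$ further classes, with at most $p^2$ for each.
\end{itemize}
This is feasible, since the first two items use at most $2p^2(p+1)\le U$ cells of each sign, and there are $8p^3$ cells in all. At most $9p+1$ classes are used.

Given $a_1^*,\dots,a_k^*\in[p]$, weight copy $i$ by $\mu_w/3$ with $w_j=\psi_i(a_j^*)$. On example $(j,l)$, the true class has weight $\frac1{4p}$, and rival $a$ has weight
\[
\frac1{4p}\Big(1-\frac\rho3\,\psi(a_j^*)\cdot\phi(a)\Big).
\]
Every further class has weight at most $(1+\rho)/(8p)\le\frac3{16p}$. By \eqref{eq:parabola}, the margin is negative if $a_j^*\in F_l$. Otherwise it is at least $\rho/(64p^3)=1/(32\sqrt q\,U^{21})$.

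The binary digits of the numbers $a_j^*-1$ are arbitrary. So any subset of the $k\log_2p$ examples can be made the error set, with the stated margin on all the others. Grouping the examples into blocks of size $n$ gives the selector.
\end{proof}

\end{document}
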